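\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of boundedness for antithetic feedback\\ around stable positive linear plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antithetic controller implements integral action with two molecular species that annihilate each other. The resulting feedback loop may oscillate, so boundedness of its solutions is not evident. Wafi, de Oliveira, and Sontag recently proved that all solutions with nonnegative initial data are bounded when the plant is a Hurwitz stable positive linear system with positive DC gain. Their proof follows a large excursion of the control input through the loop and estimates how long the feedback takes to respond. This paper proves the same theorem by replacing that analysis with one algebraic identity. The identity bounds the \emph{square} of the peak input by an affine function of the peak input, which gives boundedness and global existence together. Under the same assumptions, it also gives closed-form asymptotic bounds that do not depend on the initial state.
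\end{abstract}

\section{Introduction}\label{sec:intro}

We consider an \emph{antithetic integral controller}, with states $z_1$ and $z_2$, in feedback with a linear plant having state $x\in\mathbb{R}^n$ and output $y$:
\begin{equation}\label{eq:sys}
    \begin{aligned}
    \dot z_1 &= \alpha_1-\alpha_2 z_1 z_2\\
    \dot z_2 &= \alpha_3 y-\alpha_4 z_1 z_2
    \end{aligned}
    \qquad \textrm{and} \qquad
    \begin{aligned}
    \dot x &= Ax + bz_1\\
    y &= c^{\top} x.
    \end{aligned}
\end{equation}
Throughout, $\alpha_1,\dots,\alpha_4>0$, the matrix $A$ is Hurwitz and Metzler, the vectors $b$ and $c$ are nonnegative, and $G:=-c^\top A^{-1}b>0$. Our aim is a short proof that solutions starting in the nonnegative orthant are bounded.

The controller was proposed by Briat, Gupta, and Khammash~\cite{AFC2016} as a way to obtain robust adaptation from chemical reactions, and it has been built both in living cells~\cite{Aoki2019} and \emph{in vitro}~\cite{Agrawal2019}. The closed loop has exactly one equilibrium, whose controller coordinates are
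\begin{equation}\label{eq:equilibrium}
    z_1^* = \frac{\alpha_1\alpha_4}{\alpha_2\alpha_3 G}, \qquad
    z_2^* = \frac{\alpha_3 G}{\alpha_4}.
\end{equation}

Conditions for local stability are given by Briat~\cite{Briat2019}. For $n=1$, Jongeneel~\cite{Jongeneel2026} proved global asymptotic stability, using a Lyapunov function that is quadratic in $z_1$ and has logarithmic terms in $x$ and $z_2$. Already for $n=2$ the equilibrium can be unstable. For a two-stage cascade, the theory of strongly $2$-cooperative systems gives a Poincar\'e--Bendixson description of those trajectories that are bounded~\cite{MWS2025,Katz2025}. That all trajectories are bounded, for every $n$, is a theorem of Wafi, de Oliveira, and Sontag~\cite{WOS2026}. Theirs is the only proof for general $n$ that we have seen. (The survey~\cite{SontagSurvey} mentions a nonlinear generalization, which we have not been able to consult.)

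Most of the work in~\cite{WOS2026} goes into bounding $z_1$. A waiting time and a threshold are defined by implicit equations, lower bounds are propagated from $z_1$ to $y$ and then to $z_2$, and first-crossing arguments are applied to $z_1z_2$ and to $z_1$. Afterwards, $z_2$ is bounded by means of a linear function $W$ of $z_2$ and $x$.

Our observation is that this same $W$ also controls $z_1$. For a suitable $\lambda>0$, the function $z_1^2-2\lambda W$ can increase only while $z_1<z_1^*$. Hence $z_1$ grows at most like the square root of $W$. In the other direction, $W$ grows at most linearly with the peak value of $z_1$. These two facts are incompatible with unbounded growth. No lower bound on the plant's response, no waiting time, and no separate proof of forward completeness is needed.

The function $W$, the formula for its derivative, and its estimate in terms of $x$ are taken from~\cite[Lemma~5]{WOS2026}, and are proved again below. The coefficient vector of $W$ appears earlier as a left eigenvector in the local analysis of~\cite[Lemma~11]{Briat2019}. Closing a loop of estimates on peak values over finite intervals is the usual device of small-gain arguments, as in~\cite{JTP1994}, although we use no small-gain theorem. The new ingredient is identity~\eqref{eq:Qdot} and its use in closing that loop.

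Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:explicit} extracts explicit bounds from it, Section~\ref{sec:example} evaluates them on a four-dimensional example, and Section~\ref{sec:conclusion} concludes.

\section{Main boundedness result}\label{sec:main}

Inequalities between vectors or matrices are understood entry by entry, $\mathbb{R}_+:=[0,\infty)$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. That $A$ is \emph{Metzler} means that $A+sI\ge0$ for some real $s$, so $e^{At}=e^{-st}e^{(A+sI)t}\ge 0$ for $t\ge0$. That $A$ is \emph{Hurwitz} means that its spectrum lies in the open left half-plane, so $\|e^{At}\|\le \kappa e^{-\sigma t}$ for some $\kappa,\sigma>0$ and all $t\ge0$. Together these give $-A^{-1}=\int_0^\infty e^{At}\,\mathrm{d}t\ge0$.

\begin{theorem}[Wafi, de Oliveira, and Sontag~\cite{WOS2026}]\label{thm:main}
    Let $\alpha_1,\dots,\alpha_4>0$, let $A$ be Hurwitz and Metzler, and let $b,c\in\mathbb{R}^n_+$ satisfy $G=-c^\top A^{-1}b>0$. For each initial state in $\mathcal{C}:=\mathbb{R}^2_+\times\mathbb{R}^n_+$, the solution of~\eqref{eq:sys} is defined and bounded on $[0,\infty)$.
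\end{theorem}

After two standard facts (Lemmas~\ref{lem:positive} and~\ref{lem:barrier}), we compute the derivatives of two auxiliary functions (Lemma~\ref{lem:identities}). We then bound $x$, $z_2$, and $z_1^2$, in that order, in terms of the peak value of $z_1$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an initial state in $\mathcal{C}$. The vector field is smooth, so there is a unique maximal solution, defined on an interval $[0,t_{\max})$.

\begin{lemma}\label{lem:positive}
    The solution remains in $\mathcal{C}$ on $[0,t_{\max})$.
\end{lemma}

\begin{proof}
    If $\dot u=p(t)-r(t)u$ with $p,r$ continuous, $p\ge0$, and $u(0)\ge0$, then $u(t)\exp\int_0^t r$ is nondecreasing, so $u\ge0$. Taking $p=\alpha_1$ and $r=\alpha_2z_2$ gives $z_1\ge0$. Hence
    \begin{equation}\label{eq:voc}
        x(t)=e^{At}x(0)+\int_0^t e^{As}b\,z_1(t-s)\,\mathrm{d}s
    \end{equation}
    is nonnegative. Taking $p=\alpha_3c^\top x$ and $r=\alpha_4z_1$ then gives $z_2\ge0$.
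\end{proof}

\begin{lemma}\label{lem:barrier}
    Let $f:[0,T]\to\mathbb{R}$ be continuously differentiable, and suppose that $\dot f(t)\le0$ whenever $f(t)>K$. Then $f\le K':=\max\{f(0),K\}$ on $[0,T]$.
\end{lemma}

\begin{proof}
    The nonnegative function $(\max\{f-K',0\})^2$ vanishes at $t=0$ and has derivative $2\max\{f-K',0\}\,\dot f\le0$, so it vanishes identically.
\end{proof}

Now set $\nu^\top:=-\alpha_3c^\top A^{-1}\ge0$ and $\lambda:=\alpha_1/(\alpha_3G)>0$, and define
\begin{equation*}
    W:=z_2+\nu^\top x, \qquad Q:=z_1^2-2\lambda W.
\end{equation*}
By Lemma~\ref{lem:positive}, $W\ge z_2\ge0$, and therefore $Q\le z_1^2$.

\begin{lemma}\label{lem:identities}
    With $z_1^*$ and $z_2^*$ as in~\eqref{eq:equilibrium},
    \begin{align}
        \dot W&=\alpha_4\,z_1\,(z_2^*-z_2),\label{eq:Wdot}\\
        \dot Q&=2\alpha_2\,z_1z_2\,(z_1^*-z_1).\label{eq:Qdot}
    \end{align}
\end{lemma}

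\begin{proof}
    Since $\nu^\top\dot x=-\alpha_3y+\alpha_3Gz_1$, we have $\dot W=z_1(\alpha_3G-\alpha_4z_2)$, which is~\eqref{eq:Wdot}. Since $\lambda\alpha_3G=\alpha_1$ and $\lambda\alpha_4=\alpha_2z_1^*$, it follows that
    \begin{equation*}
        \dot Q=2z_1(\alpha_1-\alpha_2z_1z_2)-2z_1(\alpha_1-\alpha_2z_1^*z_2),
    \end{equation*}
    which is~\eqref{eq:Qdot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Fix $T\in(0,t_{\max})$ and let $m:=\max_{[0,T]}z_1$. The estimates below hold on $[0,T]$, with positive constants $C_1,C_2,C_3$ that depend on the system and the initial state, but not on $T$.

    \smallskip
    \textbf{1. Estimate of $x$.} By~\eqref{eq:voc},
    \begin{equation}\label{eq:x}
        \|x\|\le\kappa\|x(0)\|+\frac{\kappa\|b\|}{\sigma}\,m\le C_1(1+m).
    \end{equation}

    \textbf{2. Estimate of $z_2$.} If $W>z_2^*+\|\nu\|C_1(1+m)$, then $z_2>z_2^*$ by~\eqref{eq:x}, so $\dot W\le0$ by~\eqref{eq:Wdot}. Lemma~\ref{lem:barrier} gives
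    \begin{equation}\label{eq:W}
        z_2\le W\le C_2(1+m).
    \end{equation}

    \textbf{3. Estimate of $z_1$.} If $Q>(z_1^*)^2$, then $z_1>z_1^*$ because $Q\le z_1^2$, so $\dot Q\le0$ by~\eqref{eq:Qdot}. Lemma~\ref{lem:barrier} gives $Q\le\max\{Q(0),(z_1^*)^2\}$, and hence, by~\eqref{eq:W},
    \begin{equation*}
        z_1^2=Q+2\lambda W\le C_3(1+m).
    \end{equation*}

    Maximizing over $[0,T]$ yields $m^2\le C_3(1+m)$, so $m\le C_3+1$, independently of $T$. By~\eqref{eq:x} and~\eqref{eq:W}, the whole solution is bounded on $[0,t_{\max})$. A maximal solution that stays in a compact set is defined for all positive times (see, e.g., \cite[Proposition~C.3.6]{mct}), so $t_{\max}=\infty$.
\end{proof}

\section{Explicit bounds}\label{sec:explicit}

The proof of Theorem~\ref{thm:main} is complete. We now keep track of its constants. Let
\begin{equation*}
    \xi:=-A^{-1}b\ge0,\qquad \Gamma:=\nu^\top\xi=\alpha_3c^\top A^{-2}b.
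\end{equation*}

\begin{corollary}\label{cor:explicit}
    Under the assumptions of Theorem~\ref{thm:main}, consider a solution starting in $\mathcal{C}$. Put $Q_0:=(\max\{z_1(0),z_1^*\})^2$ and $W_0:=\max\{z_2(0),z_2^*\}+\nu^\top x(0)$, and let
    \begin{equation*}
        M:=\lambda\Gamma+\sqrt{(\lambda\Gamma)^2+Q_0+2\lambda W_0}.
    \end{equation*}
    Then $z_1(t)\le M$, $z_2(t)\le W_0+\Gamma M$, and $x(t)\le e^{At}x(0)+M\xi$ for all $t\ge0$.
\end{corollary}

\begin{proof}
    Let $m:=\sup_{t\ge0}z_1(t)<\infty$. By~\eqref{eq:voc}, $x(t)\le e^{At}x(0)+m\xi$. The function $\nu^\top e^{At}x(0)$ has derivative $-\alpha_3c^\top e^{At}x(0)\le0$, so $\nu^\top x\le\nu^\top x(0)+\Gamma m$. With this bound, the arguments of Steps~2 and~3 give $z_2\le W\le W_0+\Gamma m$ and $Q\le Q_0$. Thus $m^2\le Q_0+2\lambda(W_0+\Gamma m)$, which implies $m\le M$.
\end{proof}

For large times, the dependence on the initial state disappears.

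\begin{corollary}\label{cor:ultimate}
    Under the assumptions of Theorem~\ref{thm:main}, let
    \begin{equation*}
        M^*:=\lambda\Gamma+\sqrt{(\lambda\Gamma)^2+(z_1^*)^2+2\lambda z_2^*}.
    \end{equation*}
    Every solution starting in $\mathcal{C}$ satisfies
    \begin{equation*}
        \limsup_{t\to\infty}z_1(t)\le M^*,\qquad
        \limsup_{t\to\infty}z_2(t)\le z_2^*+\Gamma M^*,\qquad
        \limsup_{t\to\infty}x_i(t)\le M^*\xi_i\quad(1\le i\le n).
    \end{equation*}
\end{corollary}

\begin{proof}
    Let $\bar m:=\limsup_{t\to\infty}z_1(t)$. Applying~\eqref{eq:voc} from arbitrarily late initial times gives $\limsup x_i\le\bar m\xi_i$. Since $z_1$ is bounded, integrating its equation shows that $\int_0^\infty z_1z_2\,\mathrm{d}t=\infty$. Since $z_2$ is bounded, also $\int_0^\infty z_1\,\mathrm{d}t=\infty$.

    Fix $\varepsilon>0$, and choose $t_0$ such that $\nu^\top x\le\Gamma\bar m+\varepsilon$ on $[t_0,\infty)$. On that interval, Lemma~\ref{lem:identities} gives
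    \begin{align*}
        W>z_2^*+\Gamma\bar m+2\varepsilon&\quad\Longrightarrow\quad\dot W\le-\alpha_4\varepsilon\,z_1,\\
        Q>(z_1^*+\varepsilon)^2&\quad\Longrightarrow\quad\dot Q\le-2\alpha_2\varepsilon\,z_1z_2.
    \end{align*}
    Neither inequality on the left can hold for all $t\ge t_0$, because $W$ and $Q$ are bounded and the two integrals diverge. Once either inequality fails, it fails at all later times, by Lemma~\ref{lem:barrier}. Letting $\varepsilon\to0$, we obtain $\limsup W\le z_2^*+\Gamma\bar m$ and $\limsup Q\le(z_1^*)^2$. Hence $\bar m^2\le(z_1^*)^2+2\lambda(z_2^*+\Gamma\bar m)$, so $\bar m\le M^*$, and the three bounds follow.
\end{proof}

\section{An example in $\mathbb{R}^4$}\label{sec:example}

Consider the two-stage plant of~\cite{AFC2016,WOS2026},
\begin{equation*}
    \dot x_1=\beta_1z_1-\beta_2x_1,\qquad \dot x_2=\beta_3x_1-\beta_4x_2,\qquad y=x_2,
\end{equation*}
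with all $\beta_i>0$. Write $\tau:=1/\beta_2+1/\beta_4$ for the sum of its time constants. Then $G=\beta_1\beta_3/(\beta_2\beta_4)$, $\xi=[\beta_1/\beta_2,\;G]^\top$, $\nu=(\alpha_3/\beta_4)[\beta_3/\beta_2,\;1]^\top$, and $\Gamma=\alpha_3G\tau$, so that
\begin{equation*}
    M^*=\alpha_1\tau+\sqrt{(\alpha_1\tau)^2+(z_1^*)^2+2\alpha_1/\alpha_4}.
\end{equation*}

The oscillatory example in~\cite{WOS2026} has $\alpha_2=\alpha_4=30$, $\beta_1=10$, and all other parameters equal to $1$. Here $M^*=2+\sqrt{4+1/100+1/15}\approx4.019$. For the solution starting at the origin we have $M=M^*$, and Corollary~\ref{cor:explicit} gives
\begin{equation*}
    z_1\le4.02,\qquad x_1,x_2\le40.2,\qquad z_2\le80.8.
\end{equation*}
The longer analysis in~\cite{WOS2026} gives better constants for this solution, approximately $2.92$, $29.2$, and $58.8$. On the other hand, Corollary~\ref{cor:ultimate} shows that the displayed bounds eventually hold for every solution starting in $\mathbb{R}^4_+$.

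\section{Conclusions}\label{sec:conclusion}

For a stable positive linear plant with positive DC gain, boundedness of the antithetic loop comes down to two parallel identities: $W$ can increase only while $z_2<z_2^*$, and $Q$ can increase only while $z_1<z_1^*$. The first, together with stability of the plant, gives a linear gain from $z_1$ to $W$. The second gives a square-root gain from $W$ back to $z_1$. The loop gain is therefore sublinear at large amplitudes, whatever the parameter values. This explains why boundedness survives when the equilibrium loses stability.

\end{document}
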